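# Safe screening for support vector machines with overlapping classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality gap rule for the hinge loss kernel SVM removes a sample once its dual gradient exceeds $\sqrt{k_{ii}G}$ in absolute value, where $G$ is the gap. Zimmert et al., who proved this rule, also proposed multiplying the threshold by a factor $f<1$, as a heuristic without a guarantee. We show that $f$ can be polynomially small in the sample size $n$. For the Gaussian kernel and bounded i.i.d. data whose two classes overlap on some cube, the factor $f=n^{-1/4+\varepsilon}$ is safe with probability tending to one. This holds simultaneously for all samples and all dual points whose gap is at most the initial one. The same threshold is valid for polynomial kernels and, if the classes overlap everywhere, for every smooth non-constant kernel. The exponent $1/4$ is optimal. After an arbitrarily small random perturbation of the distribution it improves to $1/2$, which is again optimal.

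## 1 Introduction

At the solution of a kernel support vector machine [2], the dual variable of every sample off the margin sits at one of its two bounds. Solvers save time by fixing such variables early. *Shrinking heuristics* [3] guess them and repair wrong guesses afterwards, whereas *safe screening rules* wait until the guess is provably right.

Zimmert, Schroeder de Witt, Kerg and Kloft [1] obtained a safe rule from the estimate
$$|\nabla D(\alpha^*)_i-\nabla D(\alpha)_i|\le\sqrt{k_{ii}\,G_D(\alpha)},\tag{1}$$
where $D$ is the dual objective and $G_D$ the duality gap. With regularization parameter $C$, the gap starts at $nC$, while (1) becomes useful only when the gap is roughly of order one. They therefore introduced *$f$-safe shrinking*, which multiplies the right-hand side by $f<1$. In their experiment, $f=0.1$ caused no reshrinking. They left the choice of $f$ to future work.

In this paper we determine how far (1) can be improved on random data. For smooth kernels and overlapping classes (Assumption 3.1), we prove that with high probability
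$$|\nabla D(\alpha^*)_i-\nabla D(\alpha)_i|\le\sqrt{\frac{n^{\varepsilon}}{C\sqrt n}\,G_D(\alpha)}\qquad\text{for all $i$ and all $\alpha$ with }G_D(\alpha)\le nC.\tag{2}$$
The probability refers only to the draw of the training set, so the bound applies to every solver. There is no additive error term, so it remains valid as the gap tends to zero. We assume nothing about the eigenvalues of the kernel matrix, strict complementarity or the curvature of the risk.

For fixed $C$, the resulting rule removes a constant fraction of the samples at gap $n^{1/2-\varepsilon}$, whereas the rule of [1] removes none until the gap is below $n^{\varepsilon}$. We show that the power $\sqrt n$ in (2) is the best possible under our assumption, and that it can be replaced by $n$ for randomly perturbed distributions. For separable classes, no factor $f\to0$ is safe in general.

## 2 Related Work

Safe screening goes back to El Ghaoui et al. [4] for features and to Ogawa et al. [5] for SVM samples. Rules driven by the duality gap appear in [6, 1, 7]. Yamada and Yamada [8] tighten the gap region for Lasso-like problems, and the RYU ball of Tran et al. [9] unifies and improves the earlier safe balls. For the primal-dual pair maintained by a dual SVM solver, the RYU ball is exactly the ball behind (1). Recently, Nguyen et al. [10] carried the gap ball over to robust SVMs. Gladin and Ibodova [11] start from (1) and refine it using previously certified margins and objective lower bounds.

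These rules are valid on every data set. To our knowledge, none has been shown to lower the threshold by a factor growing with $n$. We obtain such a factor, at no computational cost, by allowing failure on a set of training samples of vanishing probability.

Koo et al. [12] use the curvature of the expected hinge loss to analyze the linear SVM. Screening needs something different, namely growth of the piecewise quadratic *empirical* objective around its own minimizer, at arbitrarily small distances.

Several of our tools are known in other forms. Convex functions grow quadratically after almost every linear tilt, by Alexandrov's theorem; see [13], and [14] for a quantitative version of that theorem. Lemma 4.4 is a variant for nearly linear tilts. Moving $n$ random variables by about $n^{-1/2}$ is a familiar anti-concentration device [15]. Lemma 4.1 is a sampling inequality in the spirit of [16], and Theorem 4.9 follows the viewpoint of smoothed analysis [17]. The new step is to find the required random tilts inside the unmodified training set.

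## 3 Problem Setup and Notation

Let $\mathcal X\subset\mathbb R^d$ be a cube; all cubes are closed and axis-parallel. Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\{-1,1\}$. Let $k$ be a kernel on $\mathbb R^d$ with RKHS $\mathcal H$ and feature map $\phi$. We write $w(x)=\langle w,\phi(x)\rangle$ and $k_{ii}=k(x_i,x_i)$. As in [1], for $w\in\mathcal H$ and $\alpha\in[0,C]^n$ we set $\omega(\alpha)=\sum_i\alpha_iy_i\phi(x_i)$ and
$$P(w)=\tfrac12\|w\|_{\mathcal H}^2+C\sum_{i=1}^n[1-y_iw(x_i)]_+,\qquad D(\alpha)=\sum_{i=1}^n\alpha_i-\tfrac12\|\omega(\alpha)\|_{\mathcal H}^2 .$$
The gap is $G_D(\alpha)=P(\omega(\alpha))-D(\alpha)$, so $G_D(0)=nC$. Optimal points satisfy $w^*=\omega(\alpha^*)$ and $P(w^*)=D(\alpha^*)$. The kernel and $\rho$ are fixed as $n\to\infty$. The parameter $C$ may depend on $n$, subject to $0<C\le C_0$ for a constant $C_0$.

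**Assumption 3.1.** *The kernel is infinitely differentiable and not constant on $\mathcal X\times\mathcal X$. The classes overlap on a cube $B\subseteq\mathcal X$: for some $p>0$, we have $\rho(S\times\{y\})\ge p|S|$ for both labels $y$ and all Borel sets $S\subseteq B$. In addition, one of the following holds:*

*(a) $B=\mathcal X$;*

*(b) $k$ extends to an entire function on $\mathbb C^d\times\mathbb C^d$.*

Here $|S|$ is Lebesgue measure. Gaussian, linear and polynomial kernels satisfy (b), so for them $B$ can be arbitrarily small and $\rho$ is arbitrary outside $B$. The assumption is in force everywhere except in Proposition 6.2. It lets us fix a function $u_0=k(x_0,\cdot)$, with $x_0\in\mathcal X$, that is not constant on $\mathcal X$.

We write $\|u\|_\infty=\max_{\mathcal X}|u|$, $\|\nabla u\|_\infty=\max_l\|\partial_lu\|_\infty$ and $\|u\|_{C^1}=\max(\|u\|_\infty,\|\nabla u\|_\infty)$. By [18, Section 4.3], the map $\phi$ is smooth, with $\partial^\beta w(x)=\langle w,\partial^\beta\phi(x)\rangle$ and $\|\partial^\beta\phi(x)\|_{\mathcal H}^2=\partial_x^\beta\partial_{x'}^\beta k(x,x')|_{x'=x}$.

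For a finite measure $\mu$ on $\mathcal X\times\{-1,1\}$, let
$$P_\mu(w)=\tfrac12\|w\|_{\mathcal H}^2+\int[1-yw(x)]_+\,d\mu .$$
Denote its minimizer by $w_\mu$ and its *excess* by $E_\mu(v)=P_\mu(w_\mu+v)-P_\mu(w_\mu)$. The *sample measure* $C\sum_i\delta_{(x_i,y_i)}$ gives $P$ and $w^*$, and we call its excess $E$.

The general representer theorem [18, Theorem 5.8] states that $w_\mu=-\int s(x,y)\phi(x)\,d\mu$, where $s(x,y)$ is a subgradient of $t\mapsto[1-yt]_+$ at $w_\mu(x)$. Expanding the square gives
$$E_\mu(v)=\tfrac12\|v\|_{\mathcal H}^2+\int b_{x,y}(v(x))\,d\mu,\tag{3}$$
where $b_{x,y}(t)=[1-yw_\mu(x)-yt]_+-[1-yw_\mu(x)]_+-s(x,y)t$ is convex, nonnegative and zero at $t=0$.

We say that the sample has *growth constant* $\kappa$ if
$$\|v\|_\infty^2\le\kappa E(v)\qquad\text{for all }v\in\mathcal H\text{ with }E(v)\le nC.\tag{4}$$

## 4 Bounding the Uniform Distance

The proof of (1) bounds $\omega(\alpha)-w^*$ in the norm of $\mathcal H$ and then applies Cauchy-Schwarz. We bound the uniform norm directly, by proving (4) with a small $\kappa$. On each small cell of $B$, the samples of one class lie strictly on the sloped part of the hinge. Their mean position therefore acts as a random tilt of the objective. This controls the derivatives of $v$ on every cell, and from there we recover $\|v\|_\infty$.

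Fix a small $\eta>0$, to be chosen in terms of $\varepsilon$ and $d$. Split $B$ into $M=2^{d\lceil2\eta\log_2n\rceil}$ congruent cubes $Q$, called *cells*, of side $h$. Thus $M\asymp n^{2d\eta}$ and $h\asymp n^{-2\eta}$.

Throughout, $n$ is sufficiently large. The letter $A$ denotes constants depending only on $k,\mathcal X,B,p,C_0,\eta$. The constant in an exponent $O(\eta)$ depends only on $d$. A probability is *negligible* if it decays faster than every power of $n$.

**Lemma 4.1.** *For all $v\in\mathcal H$ and $u\in\{v,\partial_1v,\dots,\partial_dv\}$,*
$$\|u\|_{C^1}\le \frac{An^\eta}{M}\sum_Q\min_Q|u|+\frac2n\|v\|_{\mathcal H}.$$

*Proof.* We first show that
$$\|u\|_{C^1}\le n^\eta\|u\|_{L^1(B)}+n^{-1}\|v\|_{\mathcal H}.\tag{5}$$

In case (a), put $r=n^{-\eta/(2d+2)}$ and fix an integer $m\ge(4d+4)/\eta$, so that $r^m\le n^{-2}$. Any $x\in\mathcal X$ lies in a cube $S\subseteq B$ of side $r$. The Taylor polynomial $q$ of $u$ at $x$ of degree $m$ satisfies $|u-q|\le Ar^{m+1}\|v\|_{\mathcal H}$ on $S$. By scaling and the equivalence of norms on polynomials of degree at most $m$, the numbers $|u(x)|=|q(x)|$ and $|\partial_lu(x)|=|\partial_lq(x)|$ are at most
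$$Ar^{-d-1}\|q\|_{L^1(S)}\le An^{\eta/2}\|u\|_{L^1(B)}+Ar^m\|v\|_{\mathcal H}.$$
This gives (5).

In case (b), there is $L_0\ge2$ such that $\|q\|_{C^1}\le L_0^m\|q\|_{L^1(B)}$ for all $m\ge1$ and all polynomials $q$ of degree at most $m$. To see this, expand $q$ in the orthonormal tensor Legendre basis of $B$. At most $(m+1)^d$ elements occur, and their $C^1$ norms on $\mathcal X$ grow at most exponentially in $m$.

Cauchy's estimates for $k$ give $\sup_{\mathcal X}\|\partial^\beta\phi\|_{\mathcal H}\le A_R\,\beta!\,R^{-|\beta|}$ for every $R>0$. Hence the Taylor polynomial $q$ of $u$ of degree $m$ at the center of $\mathcal X$ satisfies $\|u-q\|_{C^1}\le A'_RR^{-m}\|v\|_{\mathcal H}$ for every $R>0$, with $A'_R$ independent of $m$. Therefore
$$\|u\|_{C^1}\le L_0^m\|u\|_{L^1(B)}+(1+|B|L_0^m)A'_RR^{-m}\|v\|_{\mathcal H}.$$
Take $m=\lfloor\eta\log n/\log L_0\rfloor$ and $R=L_0^{1+2/\eta}$. The coefficient of $\|v\|_{\mathcal H}$ is then $O(n^{-2})$, which proves (5).

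Finally, $\|u\|_{L^1(B)}\le|B|\big(M^{-1}\sum_Q\min_Q|u|+dh\|u\|_{C^1}\big)$. Since $n^\eta h\to0$, the last term can be absorbed into the left side of (5). □

Call a measure $\mu$ of total mass $T\in(0,n^2]$ *mixed* if $\mu(\operatorname{int}Q\times\{y\})\ge pT|Q|/2$ for all cells and both labels. By Chernoff's bound, the sample measure fails to be mixed with probability at most $2Me^{-np|B|/(8M)}$, which is negligible.

**Lemma 4.2.** *There is a number $\Lambda=An^\eta$, $\Lambda\ge1$, with the following property. If $\mu$ is mixed and $P_\mu(w)\le4T$, then $\|w\|_{C^1}\le\Lambda$, and every cell $Q$ has a label $y$ such that $yw\le1/2$ on $Q$. This applies in particular to $w=w_\mu$.*

*Proof.* If $\min_Q|w|>0$, then $w$ has constant sign on $Q$, and the opposite label incurs a loss of at least $\min_Q|w|$ there. Hence
$$\frac{pT|B|}{2M}\sum_Q\min_Q|w|\le4T .$$
Also $\|w\|_{\mathcal H}\le\sqrt{8T}\le3n$. Lemma 4.1 gives the first claim. The oscillation of $w$ on a cell is then at most $dh\Lambda\le1/2$, so it suffices to choose $y$ with $yw\le0$ at the center. Lastly, $P_\mu(w_\mu)\le P_\mu(0)=T$. □

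Moving samples will only give information about derivatives. The next lemma handles nearly constant functions.

**Lemma 4.3.** *Suppose that $\|\nabla v\|_\infty^2\le\kappa E_\mu(v)$ for all $v$ in a sublevel set of $E_\mu$. Then $\|v\|_{C^1}^2\le A\kappa E_\mu(v)$ on that set.*

*Proof.* Let $t=\|v\|_\infty$. If the oscillation of $v$ on $\mathcal X$ is at least $t/2$, then $t\le A\|\nabla v\|_\infty$ and we are done. Otherwise $|v|\ge t/2$ on $\mathcal X$.

Fix a nonzero multiple $u_1$ of $u_0$ with $\|u_1\|_\infty\le1/4$ and $\|u_1\|_{\mathcal H}\max_{\mathcal X}\|\phi\|_{\mathcal H}\le1/2$. The function $v'=v/2+tu_1$ lies between $0$ and $v$ at each point of $\mathcal X$, and $\|v'\|_{\mathcal H}\le\|v\|_{\mathcal H}$. By (3), $E_\mu(v')\le E_\mu(v)$. Applying the hypothesis to both $v$ and $v'$ yields
$$t\|\nabla u_1\|_\infty\le\|\nabla v'\|_\infty+\tfrac12\|\nabla v\|_\infty\le\tfrac32\sqrt{\kappa E_\mu(v)}.$$
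Since $u_1$ is not constant, the claim follows. □

**Lemma 4.4.** *Let $\Psi:\mathcal H\to\mathbb R$ be convex and continuous, let $u\in\mathcal H$, and let $\xi:[-L,L]\to\mathcal H$ satisfy*
$$\|\xi(\theta')-\xi(\theta)-(\theta'-\theta)u\|_{\mathcal H}\le\gamma|\theta'-\theta| .$$
*Let $w_\theta$ minimize $F_\theta(w)=\frac12\|w\|_{\mathcal H}^2+\Psi(w)-\langle\xi(\theta),w\rangle$, and put $E_\theta(v)=F_\theta(w_\theta+v)-F_\theta(w_\theta)$. Fix $r_0\in\mathbb R$ and $\lambda,\Delta>0$ with $\Delta\ge\gamma^2L$. For all $\theta$ outside a set of measure at most $13\Delta/\lambda$, the following holds: if $|\langle u,w_\theta\rangle-r_0|\le\Delta$, then*
$$\langle u,v\rangle^2\le8\lambda E_\theta(v)\qquad\text{for all $v$ with }|\langle u,v\rangle|\le\Delta .$$

*Proof.* For $\theta,\theta+s\in[-L,L]$, put $\zeta=\xi(\theta+s)-\xi(\theta)$ and $v'=w_{\theta+s}-w_\theta$. Optimality of $w_{\theta+s}$ means that for every $v$,
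$$\langle\zeta,v\rangle-E_\theta(v)\le\langle\zeta,v'\rangle-E_\theta(v').$$
Strong convexity gives $E_\theta(z)\ge\frac12\|z\|_{\mathcal H}^2$, so $|\langle\zeta-su,z\rangle|\le\frac12\gamma^2s^2+E_\theta(z)$ for all $z$. Using this for $z=v$ and $z=v'$, we obtain
$$s\langle u,v\rangle\le2E_\theta(v)+s\big(R(\theta+s)-R(\theta)\big),\qquad R(\theta):=\langle u,w_\theta\rangle+\gamma^2\theta .\tag{6}$$
Taking $v=0$ shows that $R$ is nondecreasing. It is continuous because proximal maps are nonexpansive.

Let $\tilde R$ be $R$ truncated to $[r_0-3\Delta,r_0+3\Delta]$. Its Stieltjes measure $\nu$ has mass at most $6\Delta$. By the one-dimensional Hardy-Littlewood inequality, the union of all intervals $I$ with $\nu(I)>\lambda|I|$ has measure at most $2\nu(\mathbb R)/\lambda\le12\Delta/\lambda$. We discard this union, together with the points of $[-L,L]$ within $\Delta/(2\lambda)$ of an endpoint.

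Let $\theta$ be a remaining point with $|\langle u,w_\theta\rangle-r_0|\le\Delta$, so that $|R(\theta)-r_0|\le2\Delta$. For $|s|\le\Delta/(2\lambda)$ we have $|\tilde R(\theta+s)-\tilde R(\theta)|\le\lambda|s|\le\Delta/2$. The truncation is thus inactive at both points, and (6) gives $s\langle u,v\rangle\le2E_\theta(v)+\lambda s^2$. Choose $s=\langle u,v\rangle/(2\lambda)$. □

**Remark 4.5.** Let $0\le\nu\le\mu$ be a measure supported on $Q\times\{y\}$. We *linearize* $P_\mu$ on $\nu$ by replacing $[1-yw(x)]_+$ with $1-yw(x)$ in the integral over $\nu$. The result $F$ is convex and $F\le P_\mu$. If $yw_\mu<1$ on $Q$, then $F=P_\mu$ near $w_\mu$. In that case $w_\mu$ minimizes $F$, and the excess of $F$ is at most $E_\mu$.

**Proposition 4.6.** *Let $\bar w\in\mathcal H$ and $\Delta\ge n^{-1/2}$ be non-random. With probability at least $1-An^{-\eta}$, the following holds: if $\|\nabla(w^*-\bar w)\|_\infty\le\Delta$, then*
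$$\|\nabla v\|_\infty^2\le n^{O(\eta)}\frac{\Delta}{C\sqrt n}\,E(v)\qquad\text{for all $v$ with }\|\nabla v\|_\infty\le\Delta .$$

*Proof.* Put $\sigma=h/\log n$. It suffices to prove the statement with $\Delta$ enlarged by the factor $\sigma^{-d/2}=n^{O(\eta)}$, so we may assume $\Delta\ge(n\sigma^d)^{-1/2}$. Set
$$\lambda=\frac{Mn^\eta\Delta}{C\sigma\sqrt{n\sigma^d}}=n^{O(\eta)}\frac{\Delta}{C\sqrt n}.$$
Fix a cell $Q$ with center $c_Q$, a label $y$ and a coordinate $l$. Let $\mathcal B$ be the event that all of the following hold:

- $yw^*<1$ on $Q$;
- $\|\nabla(w^*-\bar w)\|_\infty\le\Delta$;
- some $v$ with $\|\nabla v\|_\infty\le\Delta$ has $\min_Q|\partial_lv|^2>8\lambda E(v)$.

We show that $\Pr(\mathcal B)\le A/(Mn^\eta)$.

*Extracting a Gaussian variable.* Let $\Gamma=\mathcal N(c_Q,\sigma^2I)$, and let $\Gamma_Q$ be $\Gamma$ conditioned on $Q$. The density of $\Gamma_Q$ is at most $\sigma^{-d}$, so $\rho\ge p\sigma^d\,\Gamma_Q\otimes\delta_y$. The training set can therefore be generated as follows. Each index joins a set $J$ independently with probability $p\sigma^d$. For $j\in J$ we put $y_j=y$ and draw $z_j\sim\Gamma$. We take $x_j=z_j$ if $z_j\in Q$, and otherwise draw $x_j$ afresh from $\Gamma_Q$. The samples outside $J$ come from the normalized remainder of $\rho$.

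Let $N=|J|$. Let $\tau$ be the mean of the $l$th coordinates of $z_j-c_Q$ over $J$, and put $z'_j=z_j-\tau e_l$. A Gaussian sample mean is independent of the residuals. Thus, given $J$, the variable $\tau\sim\mathcal N(0,\sigma^2/N)$ is independent of the $z'_j$ and the samples outside $J$. The coordinates of $z'_j-c_Q$ are centered Gaussians of variance at most $\sigma^2$. Since $h/\sigma=\log n$, outside an event of negligible probability we have
$$N\ge np\sigma^d/2,\qquad z_j,z'_j\in Q\ \ (j\in J),\qquad|\tau|\le h/\sqrt N .\tag{7}$$

*Applying the tilt.* Condition on $J$, the $z'_j$ and the samples outside $J$, with $N\ge np\sigma^d/2$ and all $z'_j\in Q$. In Lemma 4.4 take
$$\Psi(w)=CN+C\sum_{j\notin J}[1-y_jw(x_j)]_+,\qquad \xi(\theta)=Cy\sum_{j\in J}\phi\Big(z'_j+\frac{\theta e_l}{CN}\Big),$$
$$u=\frac yN\sum_{j\in J}\partial_l\phi(z'_j),\qquad L=Ch\sqrt N,\qquad r_0=\langle u,\bar w\rangle .$$
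The second derivatives of $\phi$ are bounded near $\mathcal X$, so $\|\xi'(\theta)-u\|_{\mathcal H}\le\gamma:=Ah/\sqrt N$ on $[-L,L]$. Moreover $\gamma^2L=A^2Ch^3/\sqrt N\le\Delta$. The lemma applies, and its exceptional set is determined by the conditioning.

Suppose that $\mathcal B$ and (7) occur, and put $\theta=CN\tau\in[-L,L]$. Then $F_\theta$ is $P$ linearized on the samples in $J$. By Remark 4.5, $w_\theta=w^*$ and $E_\theta\le E$. For any $v$, the number $y\langle u,v\rangle$ is an average of values of $\partial_lv$ on the connected set $Q$, so
$$\min_Q|\partial_lv|\le|\langle u,v\rangle|\le\|\nabla v\|_\infty .\tag{8}$$
It follows that $|\langle u,w_\theta\rangle-r_0|\le\Delta$ and that the conclusion of Lemma 4.4 fails. Hence $\theta$ lies in the exceptional set. The conditional density of $CN\tau$ is at most $1/(C\sigma\sqrt N)$, so this has probability at most
$$\frac{13\Delta}{\lambda C\sigma\sqrt N}\le\frac{A}{Mn^\eta}.$$

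*Combining the cells.* With probability at least $1-An^{-\eta}$, the sample measure is mixed and none of the $2dM$ events $\mathcal B$ occurs. By Lemma 4.2, every cell then has a label with $yw^*<1$ on it. If $\|\nabla(w^*-\bar w)\|_\infty\le\Delta$ and $\|\nabla v\|_\infty\le\Delta$, we conclude that $\min_Q|\partial_lv|^2\le8\lambda E(v)$ for all $Q$ and $l$. Lemma 4.1 and $\|v\|_{\mathcal H}^2\le2E(v)$ now give
$$\|\nabla v\|_\infty^2\le A(n^{2\eta}\lambda+n^{-2})E(v).$$
Since $\lambda\ge1/(C_0n)$, the proposition follows. □

We can now prove the main result.

**Theorem 4.7.** *For every $\varepsilon>0$ there is $c>0$ such that, with probability $1-O(n^{-c})$, the sample has growth constant*
$$\kappa=\frac{n^\varepsilon}{C\sqrt n}.$$

*Proof.* We may assume that the sample measure is mixed. If $E(v)\le nC$, then $P(w^*+v)\le2nC$. Lemma 4.2 gives $\|w^*\|_{C^1}\le\Lambda$ and $\|v\|_{C^1}\le2\Lambda$. Apply Proposition 4.6 with $\bar w=0$ and $\Delta=2\Lambda$. With probability at least $1-An^{-\eta}$, all such $v$ satisfy $\|\nabla v\|_\infty^2\le n^{O(\eta)}E(v)/(C\sqrt n)$. Now use Lemma 4.3 and take $\eta$ small enough. □

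Section 6 shows that Theorem 4.7 is sharp when the labels are pure noise. A small random change of the distribution allows a better constant. To prove this we need a standard concentration bound.

**Lemma 4.8.** *Let $\psi_v(x,y)$, $v\in\mathcal H$, be non-random measurable functions with $\psi_0=0$ and $|\psi_v-\psi_{v'}|\le\|v-v'\|_\infty$. Outside an event of negligible probability,*
$$\Big|\sum_{i=1}^n\big(\psi_v(x_i,y_i)-\mathbb E\psi_v\big)\Big|\le n^{1/2+\eta}\|v\|_\infty+3\qquad\text{whenever }\|v\|_{\mathcal H}\le n.$$

*Proof.* The unit ball of $C^m(\mathcal X)$ has metric entropy $O(t^{-d/m})$ at scale $t$ in the uniform norm [19, Theorem 2.7.1]. Taking $m$ large, the ball $\|v\|_{\mathcal H}\le n$ therefore has a $1/n$-net in that norm with at most $e^{n^\eta}$ points. By Hoeffding's inequality, at each net point the left side exceeds $n^{1/2+\eta}\|v\|_\infty$ with probability at most $2e^{-n^{2\eta}/2}$. Take a union bound. Passing to the nearest net point costs at most $2+n^{\eta-1/2}\le3$. □

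Fix a nonzero smooth function $\chi\ge0$, supported inside the unit cube, with $|\partial_l\chi|\le1$ for all $l$. For each dyadic subcube $Q$ of $B$, of any level and with side $h_Q$, let $\chi_Q$ be $\chi$ composed with the dilation and translation that maps $Q$ to the unit cube. Fix any $0<\delta\le p/(4dh_B)$; constants may now depend on $\delta$ and $\chi$. With independent coefficients $a_{Q,y,l}$ uniform on $[-1,1]$, define
$$\rho_a(dx,y)=\rho(dx,y)+\delta\sum_Q\sum_{l=1}^da_{Q,y,l}\,h_Q^2\,\partial_l\chi_Q(x)\,dx .$$
The added density is continuous, has integral zero and is bounded by $2\delta dh_B\le p/2$. Thus $\rho_a$ is a distribution, independent of $n$, that satisfies Assumption 3.1 with $p/2$ in place of $p$. We use the preceding results with this constant.

**Theorem 4.9.** *Let the training set be drawn from $\rho_a$. For every $\varepsilon>0$ there is $c>0$ such that, with probability $1-O(n^{-c})$ over $a$ and the training set, the sample has growth constant*
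$$\kappa=\frac{n^\varepsilon}{Cn}.$$

*Proof.* *Growth of the population objective.* Let $\mu=nC\rho_a$, which is mixed, and let $\bar w=w_\mu$. Fix a cell $Q$, a label $y$ and a coordinate $l$, and condition on all coefficients except $a_{Q,y,l}$. Let $\nu$ be the measure on $Q\times\{y\}$ with density $nC\delta(h+a_{Q,y,l}h^2\partial_l\chi_Q)$. Both $\nu$ and $\mu-\nu$ are nonnegative, and $\mu-\nu$ does not depend on $a_{Q,y,l}$.

Linearize $P_\mu$ on $\nu$ and integrate by parts. The result has the form $F_\theta$ of Lemma 4.4, with $\Psi$ independent of $a_{Q,y,l}$ and
$$\xi(\theta)=\theta u,\qquad\langle u,w\rangle=-y\,\frac{\int\chi_Q\,\partial_lw}{\int\chi_Q},\qquad\theta=La_{Q,y,l},\qquad L=nC\delta h^2\!\int\chi_Q .$$
This $u$ satisfies (8). Apply Lemma 4.4 with $\gamma=r_0=0$, $\Delta=2\Lambda$ and $\lambda=Mn^\eta\Delta/L=n^{O(\eta)}/(nC)$. Since $\theta$ is uniform on $[-L,L]$, it is exceptional with probability at most $7/(Mn^\eta)$. So with probability at least $1-An^{-\eta}$, no triple $(Q,y,l)$ is exceptional.

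Fix such an $a$, and let $E_\mu(v)\le3nC$. Lemma 4.2 gives $\|\bar w\|_{C^1}\le\Lambda$ and $\|v\|_{C^1}\le2\Lambda$. It also provides, for each cell, a label to which Remark 4.5 applies. Hence $\min_Q|\partial_lv|^2\le8\lambda E_\mu(v)$ for all $Q$ and $l$. Lemmas 4.1 and 4.3 yield
$$\|v\|_{C^1}^2\le\bar\kappa E_\mu(v)\quad\text{whenever }E_\mu(v)\le3nC,\qquad\bar\kappa=\frac{n^{O(\eta)}}{nC}.\tag{9}$$

*Transfer to the sample.* Up to negligible probability, the sample measure is mixed and Lemma 4.8 holds for $\psi_v=[1-y(\bar w+v)(x)]_+-[1-y\bar w(x)]_+$. Let $E(v)\le nC$ and put $z=w^*+v-\bar w$. Then $\|z\|_{\mathcal H}\le4\sqrt{nC}\le n$ and $\|z\|_\infty\le2\Lambda$. Since $P(\bar w)\ge P(w^*)$, Lemma 4.8 gives
$$E_\mu(z)\le E(v)+C\big(n^{1/2+\eta}\|z\|_\infty+3\big)\le3nC .$$
Thus (9) applies to $z$, and
$$Cn^{1/2+\eta}\|z\|_\infty\le\tfrac12E_\mu(z)+\tfrac12C^2n^{1+2\eta}\bar\kappa .$$
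It follows that $E_\mu(z)\le2E(v)+Cn^{O(\eta)}$. Insert this into (9), once for $v=0$ and once for general $v$. By the triangle inequality, there is a non-random $U=n^{O(\eta)}\ge1$ with
$$\|w^*-\bar w\|_{C^1}^2\le\frac Un,\qquad\|v\|_{C^1}^2\le U\Big(\frac{E(v)}{nC}+\frac1n\Big).$$

*Removing the additive term.* Put $\Delta'=\sqrt{2U/n}$. If $\|\nabla v\|_\infty>\Delta'$, the second inequality gives $\|\nabla v\|_\infty^2\le2UE(v)/(nC)$. For $\|\nabla v\|_\infty\le\Delta'$, we use Proposition 4.6 with $\bar w$ and $\Delta'$, conditionally on $a$. Its hypothesis holds by the first inequality, and it gives $\|\nabla v\|_\infty^2\le n^{O(\eta)}E(v)/(nC)$ with probability at least $1-An^{-\eta}$. Lemma 4.3 and a small choice of $\eta$ finish the proof. □

**Corollary 4.10.** *On the event of Theorem 4.7 or Theorem 4.9, with the respective $\kappa$, all $i$ and all $\alpha\in[0,C]^n$ with $G_D(\alpha)\le nC$ satisfy*
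$$|\nabla D(\alpha^*)_i-\nabla D(\alpha)_i|\le\sqrt{\kappa\,G_D(\alpha)}.$$

*Proof.* Let $v=\omega(\alpha)-w^*$. Since $\nabla D(\alpha)_i=1-y_i\,\omega(\alpha)(x_i)$, the left side equals $|v(x_i)|$. Weak duality gives $E(v)\le G_D(\alpha)$, and (4) applies. □

## 5 Safety of f-Safe Shrinking

The K.K.T. conditions force $\alpha^*_i=C$ when $\nabla D(\alpha^*)_i$ is positive and $\alpha_i^*=0$ when it is negative. On the event of Corollary 4.10, the following rule is therefore correct at every $\alpha$ with $G_D(\alpha)\le nC$:
$$\boxed{\ \nabla D(\alpha)_i>\sqrt{\kappa G_D(\alpha)}\ \Rightarrow\ \alpha_i^*=C,\qquad\nabla D(\alpha)_i<-\sqrt{\kappa G_D(\alpha)}\ \Rightarrow\ \alpha_i^*=0.\ }\tag{10}$$
By (1), one may also use $\min(\kappa,k_{ii})$ in place of $\kappa$. For the Gaussian kernel, (10) is exactly $f$-safe shrinking with $f=\sqrt\kappa$. For fixed $C$, Theorem 4.7 thus permits $f=n^{-1/4+\varepsilon}$, and Theorem 4.9 permits $f=n^{-1/2+\varepsilon}$.

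**Corollary 5.1.** *Let $C$ be fixed, let $k(x,x)>0$ on $\mathcal X$, and let $\varepsilon,\kappa$ be as in either theorem. With probability tending to one, the following holds at every $\alpha$ with $n^\varepsilon\le G_D(\alpha)<1/(16\kappa)$: rule (10) correctly removes at least $p|B|n/4$ samples, and the rule based on (1) removes none.*

*Proof.* Note that $G_D(\alpha)\le nC$. The sample measure is mixed, so by Lemma 4.2 at least $p|B|n/4$ samples have $\nabla D(\alpha^*)_i\ge1/2$. Since $\sqrt{\kappa G_D(\alpha)}<1/4$, Corollary 4.10 gives $\nabla D(\alpha)_i>1/4$ for these samples, and (10) removes them. On the other hand, $P(\omega(\alpha))\le2nC$. Lemma 4.2 with $\eta<\varepsilon/2$ gives $|\nabla D(\alpha)_i|\le1+\Lambda<\sqrt{k_{ii}G_D(\alpha)}$ for all $i$. □

A solver stops updating the gradient entries of removed samples, so it only knows the gap of the reduced problem. This gap is $\tilde G=\tilde P(\omega(\alpha))-D(\alpha)$. Here $\tilde P$ is $P$ with the hinge loss of each removed sample replaced by $0$ if its variable is fixed at $0$, and by $1-y_iw(x_i)$ if it is fixed at $C$. Working with $\tilde G$ costs a factor of two.

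**Corollary 5.2.** *Suppose that the sample has growth constant $\kappa$. Apply (10) with threshold $2\sqrt{\kappa\tilde G}$ at any sequence of iterates along which $\tilde G$ is nonincreasing and at most $nC$. Then no sample is ever removed wrongly.*

*Proof.* Assume inductively that every previously removed sample $j$ is fixed correctly and has $|\nabla D(\alpha^*)_j|>\sqrt{\kappa\tilde G}$. This property persists when $\tilde G$ decreases. Let $m$ be the least of these absolute values, with $m=\infty$ if nothing has been removed. Then $\tilde P(w)=P(w)$ whenever $\|w-w^*\|_\infty\le m$.

Put $v=\omega(\alpha)-w^*$, so that $\tilde P(w^*+v)-P(w^*)\le\tilde G$. Suppose that $\|v\|_\infty>\sqrt{\kappa\tilde G}$, and choose $t\in(0,1]$ with $\sqrt{\kappa\tilde G}<\|tv\|_\infty\le m$. Convexity of $\tilde P$ gives $E(tv)\le\tilde G$, which contradicts (4). Hence $\|v\|_\infty\le\sqrt{\kappa\tilde G}$. Each newly removed sample therefore has an optimal gradient entry of the predicted sign and of absolute value greater than $\sqrt{\kappa\tilde G}$. □

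## 6 Lower Bounds

We now show that neither exponent can be improved and that overlap cannot be dropped. In this section $C$ is fixed. We say that (10) *fails* if, at some $\alpha$ with $G_D(\alpha)\le nC$, its assignments are inconsistent with every dual optimum. The inequality of Corollary 4.10 is then false for that $\kappa$ as well.

**Proposition 6.1.** *With probability tending to one:*

*(i) rule (10) fails for every $\kappa<1/(Cn)$;*

*(ii) if the labels are fair coin flips independent of the inputs, then for fixed $\varepsilon>0$ it fails for every $\kappa\le n^{-1/2-\varepsilon}$.*

*Proof.* We first show that $(C,\dots,C)$ is unlikely to be optimal. If it is, then $w^*(x_0)=C\sum_jy_ju_0(x_j)$. The function $u_0$ does not vanish identically on $B$; in case (b) this follows from analyticity. By overlap, the bounded i.i.d. terms $y_ju_0(x_j)$ have positive variance. Since $\Lambda=o(\sqrt n)$, the central limit theorem gives $|C\sum_jy_ju_0(x_j)|>\Lambda$ with probability tending to one. This contradicts Lemma 4.2. It therefore suffices to find a point at which the rule fixes all variables at $C$.

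For (i), take $\alpha=0$. All gradient entries equal $1$, and the gap is $nC$.

For (ii), let $t=n^{-2\eta}$, and let $\tilde\alpha,\tilde w$ solve the SVM with parameter $C/t$ on the same data. Its sample measure is mixed up to negligible probability, so $\|\tilde w\|_\infty\le\Lambda$. Also $\|\tilde w\|_{\mathcal H}\le\sqrt{2nC/t}\le n$. Put $\alpha=t\tilde\alpha\in[0,C]^n$. Then $\|\omega(\alpha)\|_\infty\le t\Lambda\le1/2$, so all gradient entries are at least $1/2$.

Strong duality for the parameter $C/t$ gives
$$\sum_j\tilde\alpha_j\ge\|\tilde w\|_{\mathcal H}^2+\frac Ct\sum_j\big(1-y_j\tilde w(x_j)\big).$$
Consequently,
$$G_D(\alpha)=t^2\|\tilde w\|_{\mathcal H}^2+C\sum_j\big(1-ty_j\tilde w(x_j)\big)-t\sum_j\tilde\alpha_j\le C(1-t)\sum_jy_j\tilde w(x_j).$$
The functions $\psi_v=yv(x)$ have mean zero, so Lemma 4.8 yields $G_D(\alpha)\le An^{1/2+2\eta}\le nC$. For $\eta<\varepsilon/2$ we get $\kappa G_D(\alpha)\to0$, and the rule fixes every variable at $C$. □

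**Proposition 6.2.** *Let $k$ be any kernel. Suppose that some $w_0\in\mathcal H$ satisfies $yw_0(x)\ge1$ almost surely, and let $C\ge2\|w_0\|_{\mathcal H}^2$. Then for every $n$, almost surely, rule (10) fails for all $\kappa<1/(2\|w_0\|_{\mathcal H}^2)$.*

*Proof.* Strong duality gives
$$\sum_j\alpha_j^*=P(w^*)+\tfrac12\|w^*\|_{\mathcal H}^2\le2P(w_0)=\|w_0\|_{\mathcal H}^2\le C/2 .$$
No variable is at its upper bound, so $y_jw^*(x_j)\ge1$ for all $j$ and $\sum_j\alpha_j^*=\|w^*\|_{\mathcal H}^2$. The point $2\alpha^*$ is feasible, and its gap is $2\|w^*\|_{\mathcal H}^2\le2\|w_0\|_{\mathcal H}^2\le nC$. All its gradient entries are at most $-1$. The rule therefore fixes every variable at $0$, although $w^*\ne0$. □

## 7 Conclusion and Outlook

For smooth kernels and overlapping classes, the gradient bound of [1] improves by a polynomial factor in the sample size, and their shrinking heuristic becomes a rule that is safe with high probability. For fixed $C$, the optimal exponent of $f$ is $1/4$ in the worst case over such distributions and $1/2$ for randomly perturbed ones.

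Our results are asymptotic in fixed dimension. The sample size at which they take effect depends on the kernel, the dimension and the overlap, and our proofs do not give a practical value for it. A solver that must be exact on every input should therefore keep its final optimality check. It remains open how to certify a growth constant cheaply from the data, and which individual distributions admit the exponent $1/2$.
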